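\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\e}{{\mathbf e}}
\renewcommand{\r}{{\mathbf r}}
\newcommand{\s}{{\mathbf s}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Simple Proof that More Data Speeds Up Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\vspace{-1cm}
\begin{abstract}
Extra training examples can save computation. Shalev-Shwartz, Shamir and
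Tromer proved this for agnostic learning: if one-way permutations exist,
there is a problem which is learnable from $O(1/\epsilon)$ examples in
exponential time and from $O(n/\epsilon^2)$ examples in polynomial time,
but not from $O(\log(n))$ examples in polynomial time. We give a short,
self-contained proof of their theorem. Our efficient learner only
memorizes its sample, and our lower bound hides a challenge at a point
which the sample misses. The same argument rules out $o(\sqrt{n})$
examples, and shows that $O(\sqrt{n}/\epsilon)$ examples suffice.
\end{abstract}

\section{Introduction}

A sample may hold enough information to determine a good predictor long
before it allows us to find one quickly. The main theorem of
Shalev-Shwartz, Shamir and Tromer \cite[Theorem 1]{SST} exhibits such a
gap in the agnostic model, against learners which may return any
efficiently computable predictor. In this paper we reach the same
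conclusion by a simpler route.

The idea is the following. An instance is a list of $k$ unrelated puzzles
together with a pointer to one of them, and its label is the one-bit
answer to that puzzle. Each hypothesis knows the answers for a single
list. A learner with plenty of time needs to see this list just once,
since it can then solve all the puzzles on it. A learner with plenty of
data can wait until it has been shown the answers. A learner with neither
must answer a puzzle for which it saw no label, and the answers to the
other puzzles do not help, because anyone can generate solved puzzles.

After recalling the model, we turn each of these three observations into
a proof. The only facts we use without proof are the inequalities of
Markov and Chebyshev.

\subsection{Related Work}

In \cite{SST}, the examples associated with a hypothesis are labeled by
parities of one secret, and both sides of the gap must deal with the
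resulting dependence between labels. The lower bound guesses all the
training labels, and applies the Goldreich--Levin theorem \cite{GL} on
the rare event that the guess is right. The efficient learner selects the
most frequent group of examples and runs Gaussian elimination. Its
analysis combines a lemma relating frequency to risk, a lemma on the span
of random vectors, a case analysis and a Chernoff bound. We keep their
inner-product predicate and their form of example domain, but give every
label its own secret. The reduction then knows the training labels, the
learners have no group to select and no equations to solve, and one
inequality yields both upper bounds. We still need the predicate to be
hard to guess, but for $\epsilon<1/4$ this takes only a majority vote.

Gaps in the realizable case go back to Decatur, Goldreich and Ron
\cite{DGR} and to Servedio \cite{Servedio}, who used pseudorandom labels
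derived from a one-way permutation. Closest to our construction is that
of Blanc, Koch, Strassle and Tan \cite{BKST}. Their concepts also vanish
outside a small set of pairs (description, index), and are learned either
by brute force or by seeing most of that set. Their labels are the bits of
an encoded NP witness, and their lower bound guesses the labels and
decodes an asymptotically good error-correcting code. This gives a gap
under a worst-case assumption, which we do not attempt. In return, we need
neither such a code nor a pseudorandom generator.

The individual tools below are standard. Reductions which generate their
own labeled examples were used by Kearns and Valiant \cite{KV}. Daniely,
Linial and Shalev-Shwartz \cite{DLS} use lookup tables, and test a learner
on the unseen part of a random instance, in their gap for sparse
halfspaces. Our contribution is a choice of problem for which so little
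is needed.

\section{The Learning Model}

We work in the model of \cite{SST}. A problem consists of an example
domain $\Z\subseteq\X\times\Y$ and a class $\H$ of predictors. The risk of
a predictor $h$ under a distribution $\D$ is
$\err(h)=\Pr_{(z,b)\sim\D}(h(z)\neq b)$. An algorithm $A$ \emph{learns to
excess error $\epsilon$ from $m$ examples} if for every distribution $\D$
over $\Z$,
\[
\E_{S\sim\D^m}[\err(A(S))] ~\le~ \inf_{h\in\H}\err(h)+\epsilon ~.
\]
The setting is agnostic, in that $\H$ need not contain a perfect
predictor, and improper, in that $A(S)$ need not belong to $\H$. The
algorithm and its predictor may be randomized. We call $A$ polynomial-time
if both training and prediction take time $\poly(n)$.\footnote{Expected
polynomial time makes no difference. By Markov's inequality, halting after
a large constant multiple of the time bound adds an arbitrarily small
constant to the error.} As is implicit in a bound such as $O(m)$,
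operations on example-sized words (reading, copying, comparing and table
lookup) have unit cost.

\section{Derivation of the Gap}

The hardness assumption is the usual one.

\begin{definition}
Let $P$ be a polynomial-time computable function which permutes
$\{0,1\}^k$ for every $k$. It is a \emph{one-way permutation} if every
randomized polynomial-time algorithm, given $P(\x)$ for a uniform
$\x\in\{0,1\}^k$, outputs $\x$ with probability $k^{-\omega(1)}$.
\end{definition}

\begin{theorem}\label{thm:main}
For some agnostic binary classification problem with $\X=\{0,1\}^{2n}$ and
$\Y=\{0,1\}$, the following hold:
\begin{itemize}
\item It can be learned to excess error $\epsilon$ from
$m=\lceil 1/\epsilon\rceil$ examples in time $O(2^n+m)$.
\item If one-way permutations exist, then for every constant
$\epsilon<1/2$, no polynomial-time algorithm learns it to excess error
$\epsilon$ from $o(\sqrt{n})$ examples, and in particular from
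$O(\log(n))$ examples.
\item It can be learned to excess error $\epsilon$ from any
$m\ge\sqrt{n}/\epsilon$ examples, and in particular from
$m=\lceil n/\epsilon^2\rceil$ examples, with training time $O(m)$.
\end{itemize}
Both learners return predictors which run in time $O(m)$.
\end{theorem}

We begin with the construction. Let $P$ be a one-way permutation. (If none
exists, take the identity; the upper bounds do not use one-wayness.) Let
$n\ge 4$ and $k=\lfloor\sqrt{n}/2\rfloor$. A \emph{puzzle} is a pair
$u=(\y,\r)$ of $k$-bit strings, and its \emph{answer} is
\[
f(u)=\inner{P^{-1}(\y),\r},
\]
where the inner product is taken modulo $2$. We can efficiently draw a
uniform puzzle along with its answer, by picking $\x,\r$ uniformly and
computing $(P(\x),\r)$ and $\inner{\x,\r}$.

A \emph{list} $\s=(u_1,\ldots,u_k)$ consists of $k$ puzzles, and takes
$2k^2\le n/2$ bits. We view a pair $(\s,i)$, with
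$i\in[k]=\{1,\ldots,k\}$, as an element of $\X$ by padding it with zeros.
The example domain is
\[
\Z=\{((\s,i),f(u_i)) ~:~ \s=(u_1,\ldots,u_k) \text{ is a list},~ i\in[k]\}.
\]
Writing $\mathbf{1}_T$ for the indicator function of $T\subseteq\X$, the
hypothesis class is
\[
\H=\{\mathbf{1}_{G_\s} : \s \text{ is a list}\},
\qquad\text{where}\qquad
G_\s=\{(\s,i) : f(u_i)=1\}.
\]
Note that no hypothesis is perfect once $\D$ gives weight to positive
examples from two different lists.

\subsubsection*{Efficient Learning from $o(\sqrt{n})$ Examples is Impossible}

We use the standard fact that a single random puzzle is hard. Its short
proof is included in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:puzzle}
Let $P$ be one-way and let $\delta<1/2$ be a constant. No randomized
polynomial-time algorithm $B$ satisfies $\Pr(B(u)\neq f(u))\le\delta$ for
all large $k$, where $u$ is a uniform puzzle.
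\end{lemma}

Suppose that a polynomial-time algorithm $A$ learns to excess error
$\epsilon<1/2$ from $m=o(\sqrt{n})$ examples. Given a puzzle
$u\in\{0,1\}^{2k}$, let $B$ set $n=4k^2$ and proceed as follows:
\begin{enumerate}
\item Draw $i,i_1,\ldots,i_m\in[k]$ uniformly and independently. If
$i\in\{i_1,\ldots,i_m\}$, give up and output $0$.
\item Form a list $\s$ by setting $u_i=u$, and drawing the other $k-1$
puzzles uniformly and independently, along with their answers.
\item Train $A$ on the examples $((\s,i_t),f(u_{i_t}))$, $t=1,\ldots,m$,
whose labels are known from step 2. Output its prediction on $(\s,i)$.
\end{enumerate}
Compare $B$ with an ideal version, which is told $f(u)$ for use as a
training label and never gives up. When $u$ is uniform, the list $\s$ in
the ideal version is uniform whatever the indices are, and so it is
independent of them. Hence, given $\s$, the $m$ training examples and the
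test example are independent uniform draws from the $k$ examples with list
$\s$. On this distribution $\mathbf{1}_{G_\s}$ has zero risk, so the ideal
version errs with probability at most $\epsilon$. The two versions agree
unless $B$ gives up, which has probability at most $m/k$. Therefore
\[
\Pr(B(u)\neq f(u)) ~\le~ \epsilon+\frac{m}{k} ~=~ \epsilon+o(1),
\]
contradicting Lemma~\ref{lem:puzzle}.

\subsubsection*{Inefficient Learning from $O(1/\epsilon)$ Examples}

Fix any $\D$ over $\Z$, write $\D(\cdot)$ for the probability of a set of
instances, and let $\mathbf{1}_{G_\s}$ be a hypothesis of smallest risk.
Both of our learners return $\mathbf{1}_T$ for a set $T$ of instances whose
label in $\Z$ is $1$. Such a predictor errs only on positive instances
outside $T$, and $\mathbf{1}_{G_\s}$ errs on these too unless they lie in
$G_\s$. Thus
\begin{equation}\label{eq:excess}
\err(\mathbf{1}_T)-\err(\mathbf{1}_{G_\s}) ~\le~ \D(G_\s\setminus T).
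\end{equation}
We also note that $p(1-p)^m\le 1/(m+1)$ for all $p\in[0,1]$, since
$(m+1)p(1-p)^m$ is the probability of exactly one head in $m+1$ tosses of
a coin with bias $p$.

The inefficient learner solves every list it sees: it lets $T$ be the
union of $G_{\s'}$ over all lists $\s'$ in the sample. Then
$G_\s\setminus T$ is empty unless the whole sample misses $G_\s$. Writing
$p=\D(G_\s)$, \eqref{eq:excess} bounds the expected excess error by
\[
p(1-p)^m ~\le~ \frac{1}{m+1},
\]
which is below $\epsilon$ for $m=\lceil 1/\epsilon\rceil$.

As for the runtime, the learner first tabulates the $k$ answers of every
list, by going over all tuples $(\x_1,\r_1,\ldots,\x_k,\r_k)$ and applying
$P$. This takes time $2^{n/2}\poly(n)=O(2^n)$. It then looks up the list of
each example and stores it with its answers, in total time $O(m)$. The
predictor scans these $m$ records.

\subsubsection*{Efficient Learning from $O(\sqrt{n}/\epsilon)$ Examples}

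The efficient learner lets $T$ be the set of positive instances in the
sample. Storing them takes time $O(m)$, and so does scanning them to
predict. An instance $z\in G_\s$ of probability $p_z$ is missing from $T$
with probability $(1-p_z)^m$. Since $|G_\s|\le k$, \eqref{eq:excess} bounds
the expected excess error by
\[
\sum_{z\in G_\s}p_z(1-p_z)^m ~\le~ \frac{k}{m+1},
\]
which is below $\epsilon$ for $m\ge\sqrt{n}/\epsilon$. This completes the
proof of Theorem~\ref{thm:main}. \qed

\section{Discussion}

Our lower bound is a computational version of the no-free-lunch argument:
to an efficient learner, the $k$ labels of a list are as unrelated as $k$
coin tosses. Since the reduction does not guess labels, it pays no factor
of $2^m$ and is not confined to logarithmic samples. For constant
$\epsilon<1/2$ the bounds match. Polynomial-time learning of our problem
takes $\Theta(\sqrt{n})$ examples, while $O(1)$ examples suffice in
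exponential time.

The theorem of \cite{SST} asserts that a problem exists, and we have
proved it with a problem different from theirs. Beyond the statement of
the theorem, their argument also addresses learners whose advantage over
random guessing is an arbitrarily small inverse polynomial. Our problem
does not have that further property, since memorizing even one example
gives an advantage of order $1/k$. Like theirs, it is synthetic, and it
would be interesting to find an equally short argument for a natural
class.

\appendix

\section{Technical Results}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:puzzle}}

The lemma is the constant-error case of the Goldreich--Levin theorem
\cite{GL}, and the argument is the textbook one
\cite[Section 2.5]{Goldreich}. The last paragraph, whose idea is due to
Rackoff, is needed only for $\epsilon\ge 1/4$ in Theorem~\ref{thm:main}.

Suppose that such a $B$ exists. Fix a constant $\delta'\in(\delta,1/2)$,
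with $\delta'<1/4$ if $\delta<1/4$. Call $\x$ \emph{good} if
$B(P(\x),\r)\neq\inner{\x,\r}$ with probability at most $\delta'$, over a
uniform $\r$ and the coins of $B$. By Markov's inequality, at least a
constant fraction $1-\delta/\delta'$ of all $\x$ are good. To contradict
one-wayness, it thus suffices to recover each good $\x$ from $\y=P(\x)$
with probability $1/\poly(k)$. Below, $\e_j$ is the $j$-th unit vector, and
every call to $B$ uses fresh coins.

If $\delta'<1/4$, then for a uniform $\r$ the vote
$B(\y,\r)\oplus B(\y,\r\oplus\e_j)$ equals $x_j$ with probability at least
$1-2\delta'>1/2$. By Chebyshev's inequality, the majority of $k^2$
independent votes is wrong with probability $O(1/k^2)$. So we recover all
$k$ bits of $\x$ with probability $1-O(1/k)$.

Otherwise, draw $\ell=\lceil\log_2(k^2+1)\rceil$ independent uniform
vectors, and guess their inner products with $\x$ at random. The guess is
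right with probability $2^{-\ell}=\Omega(1/k^2)$, independently of the
vectors. In that case we know $\inner{\x,\r}$ for each of their
$2^\ell-1\ge k^2$ nonempty subset sums $\r$, which are uniform and pairwise
independent. For each $j$, the votes
$\inner{\x,\r}\oplus B(\y,\r\oplus\e_j)$ are then pairwise independent, and
each equals $x_j$ with probability at least $1-\delta'>1/2$. Chebyshev's
inequality applies as before, and we recover $\x$ with probability
$\Omega(1/k^2)$. \qed

\end{document}
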